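# The coherent Ising machine landscape becomes complex as soon as it becomes nonconvex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the critical points of the coherent Ising machine with Sherrington–Kirkpatrick couplings. Its energy loses convexity at gain $a=-2$. Replica and cavity calculations predict a flat phase, with subexponentially many critical points, that lasts until $a\approx-0.93$. We prove that a typical instance has exponentially many critical points at every $a>-2$. We also determine the onset, including its constants. At $a=-2+\varepsilon$, the complexity of critical points is asymptotic to $\frac8{81}\varepsilon^3$, and that of local minima to $\frac8{81}\varepsilon^6$. These statements hold with probability tending to one. The main tool is a second moment method that contains no determinants and so applies to saddles with gapless Hessians.

## I. Introduction

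### A. Equilibria of coherent Ising machines

A coherent Ising machine (CIM) searches for low-energy Ising configurations by relaxing each spin to a real amplitude and slowly raising a gain parameter $a$. The number of equilibria that it may meet is a basic measure of the difficulty of this search.

Yamamura, Mabuchi and Ganguli [1] studied this number for Sherrington–Kirkpatrick (SK) couplings. Their central result is a phase diagram obtained by replica and cavity methods. The landscape is convex below $a_r=-2$. It has zero complexity for $a_r<a<a_t\approx-0.93$, where most critical points have vanishing intensive index. Exponentially many critical points and minima appear above $a_t$. The same picture appears in the later work [2].

We determine the onset of complexity rigorously, and the answer corrects this diagram. The onset is at $a_r$, both for critical points and for minima. Just above it, saddles exponentially outnumber minima.

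Section II states the results and collects the random matrix input. Section III treats small and large gains. Sections IV and V prove the lower and upper bounds at intermediate gains and near the onset. Section VI assembles the phase diagram and locates the discrepancy with [1]. The Supplemental Material proves the second moment criterion.

### B. Statistical physics context

The closest antecedent is the work of Gershenzon, Lacroix-A-Chez-Toine, Raz, Subag and Zeitouni [3]. They found that a weak on-site nonlinearity makes the *mean* number of critical points of a spherical two-spin model exponentially large. The same mechanism produces our saddles near the origin. Chen, Lu and Sen [4] proved a variational formula for the mean number of critical points with on-site potentials that vanish faster than quadratically at the origin. This excludes the CIM when $a\ne0$. Determinant asymptotics for such problems are developed in [5]. Kent-Dobias [6] relates supersymmetry breaking to the Hessian density at zero.

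Our results concern typical instances. Second moment methods for critical points were developed for spherical models by Subag, by Subag and Zeitouni, and by Belius and Schmidt [7–9]. We use a second moment of likelihood ratios instead, and combine it with a lower-tail argument adapted from Talagrand [10]. The large-gain proof perturbs the disorder, as in Chatterjee's work on multiple valleys [11]. The sixth-power law has a precedent in the annealed TAP complexity of Bray and Moore [12]. The condition that selects the correct resolvent is the analogue of Plefka's condition [13].

## II. The model and its Hessian

### A. A model of the CIM

Let $J$ be a GOE matrix, with independent entries $J_{ij}\sim N(0,(1+\delta_{ij})/N)$ for $i\le j$. The energy is
$$
E(x)=\sum_{i=1}^N\Big(\frac{x_i^4}4-\frac a2x_i^2\Big)+\frac12x^TJx .
$$
Write $\mathcal N_{\rm crt}$ and $\mathcal N_{\rm min}$ for its numbers of critical points and local minima. By Sard's theorem, all critical points are almost surely nondegenerate.

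Brackets $\langle\cdot\rangle$ denote an average over sites or over a specified one-site law. Scalar functions act coordinatewise on vectors. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

### B. Main results

**Theorem 1 (threshold).** The following hold w.h.p.

1. If $a<-2$, then $\mathcal N_{\rm crt}=1$. If $a=-2$, then $\mathcal N_{\rm crt}=e^{o(N)}$.
2. For every $a>-2$ there is $c(a)>0$ such that $\mathcal N_{\rm crt}\ge e^{c(a)N}$. For $|a|<2$ these points can be chosen with index proportional to $N$. For $a\ge2$ they can be chosen to be local minima.

**Theorem 2 (onset).** For every $\eta>0$ there is $\varepsilon_0>0$ such that, for $a=-2+\varepsilon$ with $0<\varepsilon<\varepsilon_0$, w.h.p.
$$
\Big|\frac1N\log\mathcal N_{\rm crt}-\frac8{81}\varepsilon^3\Big|\le\eta\varepsilon^3,
\qquad
\Big|\frac1N\log\mathcal N_{\rm min}-\frac8{81}\varepsilon^6\Big|\le\eta\varepsilon^6 .
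$$
The lower bound for minima holds already for minima whose Hessians are bounded below by a positive constant depending on $\varepsilon$ and $\eta$.

### C. Hessian eigenspectra through the resolvent

For a real variable $D$ with $\langle D^2\rangle<\infty$, let $\rho_D$ be the free convolution of its law with the semicircle law. Put
$$
L(D)=\int\log|\lambda|\,\rho_D(d\lambda),\qquad F(t)=\frac{t^2}2+\langle\log(D-t)\rangle .
$$
We use Biane's description of $\rho_D$ [14]. For real $u$, let $\iota(u)$ be the least $\iota\ge0$ with $\langle|D-u-i\iota|^{-2}\rangle\le1$, and let $\omega(u)=u+i\iota(u)$. Then $\psi(u)=F'(\omega(u))$ is an increasing homeomorphism of $\mathbb R$. At the point $\psi(u)$, the density of $\rho_D$ is $\iota(u)/\pi\le1/\pi$, and its Stieltjes transform is $\langle(D-\omega(u))^{-1}\rangle$. Integrating the transform from infinity gives the following.

**(H1)** Suppose $F'(t)=0$, and either $\operatorname{Im}t>0$, or $t<\inf D$ and $\langle(D-t)^{-2}\rangle\le1$. Then $L(D)=\operatorname{Re}F(t)$, and $\rho_D$ has density $\operatorname{Im}t/\pi$ at zero.

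Set $I(x)=(x-1-\log x)/2$ and $I_+(r)=I(\min(1,1/r))$.

**(H2)** If $D\ge3/2$ and $t<3/2$, then $L(D)\le F(t)+I_+(r)$, where $r=\langle(D-t)^{-2}\rangle$.

Indeed, for $u<3/2$ the function $\max_\iota\operatorname{Re}F(u+i\iota)=\operatorname{Re}F(\omega(u))$ has derivative $\psi(u)$. Its minimum is therefore $L(D)$, attained at the zero of $\psi$, which lies in $[-1,1]$. Jensen's inequality bounds its value at $t$ by $F(t)+\frac12\max_\iota[\log(1+\iota^2r)-\iota^2]$, which is (H2).

Now let $A$ be deterministic and symmetric with $\operatorname{tr}A^2\le CN$. Let $\mathsf W$ be a GOE matrix on $\mathbb R^N$ or on a hyperplane. Define $L(A)$ using the empirical spectrum of $A$.

**(H3)** For fixed $\eta>0$ and real $p$, uniformly in $A$,
$$
\mathbb E|\det(A+\mathsf W+i\eta)|^p=e^{pNL_\eta(A)+o(N)},\qquad L\le L_\eta\le L+\eta .
$$
W.h.p., $\log|\det(A+\mathsf W)|=NL(A)+o(N)$ and $\|(A+\mathsf W)^{-1}\|\le N^{3/2}$.

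Here $L_\eta$ is defined with $\log|\lambda+i\eta|$. The first assertion follows from Pastur's theorem [15] and Gaussian concentration of Lipschitz spectral statistics, which holds at speed $N^2$. Uniformity follows because laws with bounded second moment form a compact set for the Wasserstein-1 distance. The second assertion also uses the bound $\mathbb E\,\#\{\text{eigenvalues in an interval }\mathcal I\}\le CN|\mathcal I|$, valid for every $A$ [16]. Perturbations of bounded rank and norm change $L$ by $o(1)$.

**(H4)** If $\omega<\lambda_{\min}(A)$, then w.h.p. $\lambda_{\min}(A+\mathsf W)\ge\omega-N^{-1}\operatorname{tr}(A-\omega)^{-1}-o(1)$.

To see this, compare $u^T\mathsf Wu$ with $2g\cdot u/\sqrt N$ on the unit sphere by the Sudakov–Fernique inequality, where $g$ is standard Gaussian. Then complete the square and use concentration.

We also use two entropy inequalities. The first is
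$$
\xi\langle T\rangle_\nu\le \mathrm{KL}(\nu\|\nu_0)+\log\langle e^{\xi T}\rangle_{\nu_0}. \tag{1}
$$
The second is Csiszár's bound [17]. For $N$ independent samples from $\nu_0$, the event that given empirical averages lie in a convex set has probability at most $e^{-N\mathrm{KL}(\nu\|\nu_0)}$. Here $\nu$ is the conditional law of one sample, and its averages lie in the same set.

## III. The landscape at extremal gains

For $a<-2$, the Hessian $J+\operatorname{diag}(3x^2-a)$ is w.h.p. positive definite everywhere. Thus the origin is the only critical point.

**Proposition 3.** If $a\ge2$, then w.h.p. $\mathcal N_{\rm min}\ge e^{cN}$ for some $c>0$.

*Proof.* Work on the event $\|J\|\le2.01$, $\max_i|J_{ii}|=o(1)$. For $\sigma\in\{\pm1\}^N$, consider the box $\{\sigma_ix_i\ge\sqrt{a-0.01}\text{ for all }i\}$. The Hessian is at least $1.96$ there. Let $x_\sigma$ be the minimizer in this box, $e(\sigma)$ its energy, and $e_*=\min_\sigma e(\sigma)$. Always $\langle x_\sigma^4\rangle\le C$.

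If $x=x_\sigma$ lies on the $i$th face, optimality gives $x_i(Jx)_i\ge0.01(a-0.01)$. Flipping $x_i$ then lowers the energy by at least $0.01$. Repeating this step, we reach a pattern $\tau$ for which $x_\tau$ is interior, hence a local minimum of $E$. If $\sigma$ and $\tau$ differ in $\beta N$ places, then
$$
e(\sigma)\ge e(\tau)+0.01\beta N,\qquad |x_\sigma-x_\tau|^2\le C\beta^{1/4}N. \tag{2}
$$
For the second bound, flip those coordinates of $x_\tau$. The squared displacement is at most $C\sqrt\beta N$, so the energy rises by at most $C\beta^{1/4}N$. Now use $e(\tau)\le e(\sigma)$ and strong convexity in the box of $\sigma$.

Write $e_*=-N\varsigma^2/4$. Every critical point satisfies $E=-\sum x_i^4/4$. Hence each $x_\tau$ above has $\langle x_\tau^2\rangle\le\varsigma$. The minimizer $x_*$ is interior and satisfies $-x_*^TJx_*/N\ge\varsigma(\varsigma-a)$.

Rounding the lowest eigenvector of $J$ gives a pattern with $\sigma^TJ\sigma/N\to-4/\pi$ [18]. Testing the point $\sqrt{a+1.25}\,\sigma$ shows that $\varsigma\ge a+1.25$. So for small fixed $\delta$,
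$$
e_*(\sqrt{1+\delta^2}\,J)\le e_*-0.3\,\delta^2\varsigma N. \tag{3}
$$
Let $J'$ be an independent GOE matrix. Equality in law and Gaussian concentration give $e_*(J+\delta J')=e_*(\sqrt{1+\delta^2}J)+o(N)$ w.h.p.

Suppose that $J$ has at most $e^{\delta^3N}$ minima. By strong convexity, the perturbed minimum in the box of $\sigma$ is at least
$$
e(\sigma)+\frac\delta2x_\sigma^TJ'x_\sigma-\frac{\delta^2}{3.8}|J'x_\sigma|^2 .
$$
At most $\exp N(\delta^3+\beta\log(e/\beta))$ patterns have a given $\beta$. Gaussian union bounds and (2) give, simultaneously for all $\sigma$,
$$
x_\sigma^TJ'x_\sigma\ge-CN(\delta^{3/2}+\beta^{3/5}).
$$
Patterns with $\beta\ge\delta$ therefore stay above $e_*$. For the others, another union bound gives $|J'x_\sigma|^2\le(\varsigma+o_\delta(1))N$.

Since $0.01\beta-C\delta\beta^{3/5}\ge-C\delta^{5/2}$, we obtain $e_*(J+\delta J')\ge e_*-0.28\,\delta^2\varsigma N$ with conditional probability tending to one. This contradicts (3), so the supposed event has probability tending to zero. ∎

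## IV. The evolving landscape geometry

### A. A criterion for typical complexity

Fix $q>0$ and write $x=\sqrt q\,y$. The critical point equation and the Hessian become
$$
Jy+v(y)=0,\qquad H=J+\operatorname{diag}v'(y),\qquad v(y)=qy^3-ay .
$$
The density of $Jy$ at $-v$ is $p_y=2^{-1/2}e^{N\Gamma(y,v)}$, where
$$
\Gamma(y,v)=-\frac12\log(2\pi\langle y^2\rangle)-\frac{\langle v^2\rangle}{2\langle y^2\rangle}+\frac{\langle yv\rangle^2}{4\langle y^2\rangle^2}.
$$
Let $\mu$ be an even law with $\langle y^2\rangle=1$ and a smooth positive density on a compact interval. With $\mathrm{Ent}$ denoting differential entropy, set
$$
\Phi=\mathrm{Ent}(\mu)+\Gamma(y,v)+L(v').
$$
Call a law $\pi$ for $(y,\tilde y)$ *admissible* if $\pi\ll\mu\otimes\mu$ and both marginals share with $\mu$ the moments of orders $2,4,6$. Put $\tilde v=v(\tilde y)$, $y_\pm=(y\pm\tilde y)/\sqrt2$ and $v_\pm=(v\pm\tilde v)/\sqrt2$. Define
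$$
\Psi(\pi)=\Gamma(y_+,v_+)+\Gamma(y_-,v_-)-2\Gamma(y,v)-\mathrm{KL}(\pi\|\mu\otimes\mu),
$$
$$
X(\pi)=(\langle y\tilde y\rangle,\langle y\tilde v\rangle,\langle v\tilde y\rangle,\langle v\tilde v\rangle).
$$

**Proposition 4.** Suppose that $\Phi>0$, and that for some $c_0>0$ we have $\Psi(\pi)\le-c_0|X(\pi)|^2$ for all admissible $\pi$. Then w.h.p. there are at least $e^{N\Phi-o(N)}$ critical points with $\langle x^2\rangle=q+o(1)$ whose Hessian spectral laws tend to $\rho_{v'}$.

Suppose also that some real $\omega$ satisfies $\min v'>\omega+2q\langle y^6\rangle/\langle y^4\rangle$ and $F'(\omega)>0$, where $D=v'$. Then these points can be chosen with Hessians bounded below by a positive constant.

The proof is in the Supplemental Material. We now construct laws to which it applies.

### B. The distribution of spins

Let $q$ be small and $M\asymp\log(1/q)$. The notation $\tilde O$ hides powers of $M$, and $O(q^\infty)$ means smaller than every power of $q$. In this section $o(1)$ refers to $q\to0$.

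Let $G$ have density proportional to $e^{-\beta G^2/2}$ on $[-M,M]$, with $\beta=1+O(q^\infty)$ chosen so that $\langle G^2\rangle=1$. For $|\lambda|\le2q$, define $y$ by
$$
y+\lambda y^3=\text{const}\cdot G,
$$
using the branch through zero and the positive constant that gives $\langle y^2\rangle=1$. Let $\mu$ be its law.

Let $w=y^3-\langle y^4\rangle y$, and let $\hat w=w/\|w\|$ be its normalization in $L^2(\mu)$. Then
$$
v=my+\kappa\hat w,\qquad G=cy+s\hat w,
$$
where $m=q\langle y^4\rangle-a$, $\kappa=q\|w\|$, $c>0$, $c^2+s^2=1$, and $s/c=\lambda\|w\|/(1+\lambda\langle y^4\rangle)$.

Put $W=-sy+c\hat w$. Then $G,W$ are orthonormal and $y=cG-sW$. With $\mathrm{He}_k$ the Hermite polynomials,
$$
\langle y^4\rangle=3+\tilde O(q),\qquad\|w\|=\sqrt6+\tilde O(q),\qquad W=\mathrm{He}_3(G)/\sqrt6+\tilde O(q).
$$
The last estimate holds in $C^1[-M,M]$. Primes on $v,G,\hat w$ denote derivatives in $y$. Changing variables in the entropy gives
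$$
\Phi=\frac12-\frac{\kappa^2}2-\frac{m^2}4-\langle\log G'\rangle+L(v')+O(q^\infty). \tag{4}
$$

### C. Two replicas

For admissible $\pi$, set $z=\langle G\tilde G\rangle\in(-1,1)$ and
$$
U_\pm=\frac{G\pm\tilde G}{\sqrt{2(1\pm z)}},\quad W_\pm=\frac{W\pm\tilde W}{\sqrt{2(1\pm z)}},\quad e_\pm=\langle U_\pm W_\pm\rangle,\quad n_\pm=\langle W_\pm^2\rangle-1 .
$$
Admissibility gives $\langle U_\pm^2\rangle=1$ and
$$
e_++e_-=-z(e_+-e_-),\qquad n_++n_-=-z(n_+-n_-). \tag{5}
$$
Let $\pi_z$ make $(U_+,U_-)$ an $N(0,\beta^{-1}\mathrm{Id})$ vector conditioned on $|G|,|\tilde G|\le M$. Let $\mathcal Z_z=1-O(q^\infty)$ be the probability of this condition, and put $K=\mathrm{KL}(\pi\|\pi_z)$. Since $\pi_0=\mu\otimes\mu$,
$$
\mathrm{KL}(\pi\|\pi_0)=K-\tfrac12\log(1-z^2)-\log(\mathcal Z_z/\mathcal Z_0).
$$
The Hermite expansion of the even indicator of $[-M,M]$ gives $\log(\mathcal Z_z/\mathcal Z_0)=O(q^\infty z^2)$. Substitution in $\Gamma$ now yields
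$$
\Psi=-K+\sum_\pm[\Lambda(e_\pm,n_\pm)-\Lambda(0,0)]+O(q^\infty z^2), \tag{6}
$$
where, with $T=1+s^2n-2sce$,
$$
\Lambda(e,n)=-\frac12\log T-\frac{\kappa^2(1+n-e^2)}{2T^2}-\frac14\Big(m+\kappa\,\frac{(c^2-s^2)e-scn}T\Big)^2 .
$$

Since $W$ is odd and $\tilde O(1)$-Lipschitz, we have $|W_\pm|=\tilde O(|U_\pm|)$ uniformly in $z$. In particular $e_\pm,n_\pm=\tilde O(1)$. The addition formula for Hermite polynomials gives
$$
W_\pm=\frac{(1\pm z)\mathrm{He}_3(U_\pm)+3(1\mp z)U_\pm\mathrm{He}_2(U_\mp)}{2\sqrt6}+\tilde O(q|U_\pm|). \tag{7}
$$
Put $\bar n_\pm=z^2\mp z$. Under $\pi_z$:

- The means of $U_\pm^2-1$ and $U_\pm W_\pm$ are $O(q^\infty|z|)$. For the latter, extend $W$ to an odd Lipschitz function on $\mathbb R$. Before conditioning, the mean equals the Gaussian mean of $GW$, which is $O(q^\infty)$.
- The mean of $W_\pm^2-1$ is $\bar n_\pm+\tilde O(q|z|)$, by (7).

The errors carry a factor $|z|$ because they vanish at $z=0$, and for $|z|\le1/2$ the same estimates hold after differentiating in $z$.

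Let $\mathcal F$ be a linear combination of these statistics with bounded coefficients. Then $|\mathcal F|=\tilde O(1+U_+^2+U_-^2)$. For $|\xi|\le M^{-C}$, inequality (1) gives
$$
\xi(\langle\mathcal F\rangle_\pi-\langle\mathcal F\rangle_{\pi_z})\le K+\tfrac12\xi^2\operatorname{Var}_{\pi_z}\mathcal F+\tilde O(|\xi|^3). \tag{8}
$$
Optimizing in $\xi$, and using the deterministic bounds when $K$ is large, we obtain
$$
e_\pm=\tilde O(\sqrt K)+O(q^\infty|z|),\qquad n_\pm=\bar n_\pm+\tilde O(\sqrt K+q|z|). \tag{9}
$$
Pinsker's inequality gives $|X|^2\le C_q(K+z^2)$. It therefore suffices to bound $\Psi$ by a negative multiple of $K+z^2$.

### D. Saddles

**Proposition 5.** Let $|a|<2$, let $q$ be sufficiently small, and suppose $S_0=1-(a-3q)^2/4\ge q$. Then Proposition 4 applies with $\Phi=(6+o(1))q^2S_0$, uniformly in $a$. Moreover, $\rho_{v'}$ has positive density at zero.

*Proof.* By the intermediate value theorem, choose $\lambda$ so that $s/c=m\kappa/2$. Put $S=1-m^2/4=S_0(1+o(1))$ and $t_0=m/2+i\sqrt S$.

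Since $\langle\hat w'\rangle=\tilde O(q)$, for $|t-t_0|\le1/2$ we have
$$
F'(t)=-\frac{(t-t_0)(t-\bar t_0)}{m-t}+\tilde O(q^2).
$$
Rouché's theorem gives a root within $\tilde O(q^2/\sqrt S)=o(\sqrt S)$ of $t_0$. By (H1), the density at zero is positive and $L=\operatorname{Re}F(t_0)+\tilde O(q^4/\sqrt S)$.

Now $|v'-t_0|^2=(G'/c)^2+S\kappa^2\hat w'^2$ and $\langle\hat w'^2\rangle=3+\tilde O(q)$. Thus (4) becomes
$$
\Phi=-\frac{\kappa^2}2-\log c+\frac12\Big\langle\log\Big(1+\frac{S\kappa^2c^2\hat w'^2}{G'^2}\Big)\Big\rangle+\tilde O(q^4/\sqrt S)=(1+o(1))S\kappa^2 .
$$
Here we used $-\log c=(1-S)\kappa^2/2+O(q^4)$. Since $\kappa^2=(6+o(1))q^2$, this is the stated value.

Taylor expansion gives
$$
\Lambda(e,n)-\Lambda(0,0)=\alpha_1e+\alpha_2n+\tilde O(q^2e^2+q^4n^2),
$$
with constants $\alpha_1=O(q^3)$ and $\alpha_2=-S\kappa^2/2+O(q^4)$. By (5), (6) and (9),
$$
\Psi\le-K-S\kappa^2z^2+\tilde O\big(q^2|z|\sqrt K+q^2K+(Sq^3+q^4)z^2\big)\le-\tfrac12(K+S\kappa^2z^2).\qquad∎
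$$

### E. Minima

**Proposition 6.** Fix $\zeta\in(0,1/4]$. For $a=-2+\varepsilon$ with $\varepsilon>0$ small, both parts of Proposition 4 apply with
$$
\Phi=\tfrac8{81}\varepsilon^6\,(1-3\zeta^2-2\zeta^3+o(1)).
$$

*Proof.* Take $M=\log(1/\varepsilon)$, and write $\theta=s^2$ and $j=\zeta^2-1$. For $\lambda\in[\varepsilon/4,\varepsilon/2]$, define $q$ by $\kappa=s$, and define $a$ by $m=2c+j\theta^2$. Then $q=\lambda(1+o(1))$ and $a=-2+3\lambda+\tilde O(\varepsilon^2)$. So some $\lambda$ gives the prescribed gain, and for it $\theta=(2/3+o(1))\varepsilon^2$. With this choice,
$$
v=ty+G,\qquad t=c+j\theta^2 .
$$

*First moment.* Let $f'=dy/dG=c-s\,dW/dG$. Integration by parts gives $\langle f'\rangle=c+O(q^\infty)$. Also $\langle f'^2\rangle=1+2\theta+\tilde O(q^3)$ and $\langle f'^3\rangle=1+\tilde O(q)$. Since $v'-t=1/f'$, for bounded $d$ we get
$$
F'(t+\theta d)=\theta^2\big(\zeta^2-(d+1)^2\big)+\tilde O(q^5). \tag{10}
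$$
The function $F'$ is concave. At its smaller root, $d=-1-\zeta+o(1)$, we thus have $F''>0$, which is the condition in (H1). By (4) and (10),
$$
\Phi=\frac{(t-c)^2}4+L-F(t)+O(q^\infty)=\theta^3\Big(\int_0^{-1-\zeta}\big(\zeta^2-(d+1)^2\big)\,\mathrm dd+o(1)\Big).
$$
The integral equals $(1-3\zeta^2-2\zeta^3)/3$, which gives the stated value. The point $\omega=t-\theta$ has $F'(\omega)>0$ and $v'-\omega\ge1/2$. It therefore meets the additional condition of Proposition 4.

*Second moment.* Using $v=ty+G$, rewrite
$$
\Lambda=-\frac12\log T-\frac1{2T}+\frac14\Big(\frac{c-se}T-t\Big)^2-\frac{t^2}2 .
$$
With $\Delta=T-1=\theta n-2sce$, this gives
$$
\Lambda(e,n)-\Lambda(0,0)=-\frac{\Delta^2}4+\frac{\Delta^3}3+O(\Delta^4)+\frac{(c\Delta+se)^2}{4T^2}+\frac{j\theta^2(c\Delta+se)}{2T}
$$
$$
=\frac{j\theta^2}2(c\Delta+se)-\theta^3\Big(\frac{n^2}4+\frac{n^3}6\Big)+\frac{s^3}2ne+\tilde O(q^2e^2+q^8n^2).
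$$
Sum over the two signs, using (5) and (9). The result is
$$
\Psi\le-K+\theta^3\Big(jz^2-\frac{z^2}2-\frac{3z^4}2-\frac{z^6}3\Big)+\frac{s^3}2\sum_\pm\bar n_\pm e_\pm+\tilde O(q)(K+q^6z^2). \tag{11}
$$

Consider the statistic $\sum_\pm\bar n_\pm U_\pm W_\pm$. Subtract multiples of $U_\pm^2-1$ to remove the second Hermite components of its leading term in (7). This does not change its $\pi$-mean. The resulting statistic has $\pi_z$-mean $O(q^\infty z^2)$. Up to $\tilde O(qz^2)$, its variance is
$$
V=\sum_\pm(1\pm z)^2\bar n_\pm^2+\frac32\big((1-z)\bar n_++(1+z)\bar n_-\big)^2=2z^2(1-z^2)^2+24z^4 .
$$
Apply (8) to this statistic divided by $|z|$; for $z=0$ there is nothing to prove. We obtain
$$
\frac{s^3}2\sum_\pm\bar n_\pm e_\pm\le0.99K+\frac{\theta^3V}{8\cdot0.99}+\tilde O(q^7z^2).
$$
Since $V/8\le3z^2$, inequality (11) gives
$$
\Psi\le-\frac K{200}+\theta^3z^2\Big(j-\frac14+z^2-\frac{z^4}{12}+0.04\Big)\le-\frac K{200}-\frac{\theta^3z^2}5.\qquad∎
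$$

## V. Matching upper bounds near the onset

**Proposition 7.** At $a=-2$, w.h.p. $\mathcal N_{\rm crt}=e^{o(N)}$. The upper bounds in Theorem 2 also hold.

*Proof.* Let $a=-2+\varepsilon$ and $\eta=\varepsilon^{20}$. If $\varepsilon=0$, take $\eta>0$ arbitrarily small.

*Reduction to one site.* W.h.p. $\|J\|\le2+\eta$ and $\|(J-a)^{-1}\|\le N^{3/2}$. For a nonzero critical point put $q=\langle x^2\rangle$, $y=x/\sqrt q$ and $m=\langle yv\rangle$. The equation $(J-a)x=-x^3$ gives
$$
N^{-5/2}\le q\le q\langle y^4\rangle=m+a\le\varepsilon+\eta,\qquad\langle v^2\rangle\le9 .
$$
We apply the Kac–Rice formula in this region. Put $D=3x^2-a$. Then $D\ge3/2$, $\langle D\rangle=2+O(\varepsilon+\eta)$ and $\langle D^2\rangle\le C$.

Conditioning on criticality changes $J$ by a perturbation of rank at most two, whose norm is at most a constant times $1+\|J\|$. By (H3), the conditional mean of $|\det H|$ is at most $e^{N(L(D)+\eta)+o(N)}$.

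For real $t<3/2$ put $h=v-ty=by+qy^3$, where $b=-a-t$. Let $y=f(h)$ be the inverse map. We have the identity
$$
\Gamma(y,v)+\frac{t^2}2=-\frac12\log2\pi-\frac{\langle h^2\rangle}2+\Big(\frac m2-t\Big)^2 .
$$
The factor $\prod_i(D_i-t)$ in (H2) supplies the Jacobian from $y$ to $h$.

We choose $t$ below as a function of $x$. Freeze $q$ and $t$ on a grid of mesh $N^{-10}$, and partition the values of $m$ and $r=\langle f'^2\rangle$ into intervals of length $1/N$. On each of the polynomially many cells, the integral is bounded by a constant factor depending on the cell times a standard Gaussian integral in $h$. By Csiszár's bound, the exponent of the expected count is at most $\eta$ plus the supremum of
$$
\Xi=(m/2-t)^2+I_+(r)-\mathrm{KL}(\nu\|N(0,1)). \tag{12}
$$
The supremum is over $q,t$ and laws $\nu$ of $h$ satisfying
$$
\langle f^2\rangle=1,\quad m=t+\langle hf\rangle,\quad r=\langle f'^2\rangle,\quad q\langle f^4\rangle\le\varepsilon+\eta,
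$$
together with the constraints that define $t$.

*Choice of $t$.* For all critical points, take $t=m/2$. Then $r\le b^{-2}$ gives $\Xi\le C(\varepsilon+\eta)^2$, which settles the case $\varepsilon=0$. From now on $o(1)$ refers to $\varepsilon\to0$.

For minima, let $\omega\in[-a-1,\langle D\rangle-1]$ solve $\langle(D-\omega)^{-2}\rangle=1$. The lower edge of $\rho_D$ is $F'(\omega)$. If $F'(\omega)<-\eta$, compactness shows that $\rho_D$ has mass at least $c_\eta>0$ below $-\eta/2$. The conditional probability of a minimum is then $e^{-\Omega(N^2)}$. By Cauchy–Schwarz and (H3), such points are negligible.

Otherwise choose $t\le\omega$ with $F'(t)=\min(0,F'(\omega))$. Then $r\le1$ and $|t-\langle f'\rangle|\le\eta$. Jensen's inequality gives $t\ge(\langle D\rangle-t)^{-1}-\eta$, so $t=1+o(1)$. We suppress the errors $O(\eta)$ below, since they are $o(\varepsilon^6)$.

*Common estimates.* In both cases $b=1+o(1)$, and we may assume that the relative entropy in (12) is $o(1)$. Write it as $I(\sigma^2)+K$, where $\sigma^2=\langle h^2\rangle$ and $K=\mathrm{KL}(\nu\|N(0,\sigma^2))$. Weak convergence and Fatou's lemma give
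$$
\langle f^4\rangle\ge3-o(1),\qquad \sigma^2-\langle hf\rangle^2=q^2\min_k\langle(f^3-kf)^2\rangle\ge(6-o(1))q^2. \tag{13}
$$
Define
$$
T_1=\sigma^2f'^2-f^2+\frac{h^2-\sigma^2}{b^2},\qquad T_2=hf-\sigma^2f'-\Big(\frac1b-\frac{3q\sigma^2}{b^4}\Big)(h^2-\sigma^2).
$$
Both are bounded in modulus by $C\min(q(1+h^4),1+h^2)$.

Expand $f=h/b-qh^3/b^4+O(q^2|h|^5)$ in Hermite polynomials. Under $N(0,\sigma^2)$, the mean of $T_1$ is $(12+o(1))q^2$. The statistic $T_2$ has mean zero and variance $(24+o(1))q^2$. So (1) gives
$$
\sigma^2r-1=(12+o(1))q^2+O(K+q\sqrt K),\qquad \bar T:=\langle T_2\rangle=O(K+q\sqrt K), \tag{14}
$$
$$
|\xi\bar T|\le K+(12+o(1))q^2\xi^2\qquad\text{for }\xi=o(1). \tag{15}
$$

*All critical points.* We may assume $r>1$ and $K\le C\varepsilon^2$, since otherwise $\Xi\le0$. By (13),
$$
\sigma^2\ge m^2/4\ge1-\varepsilon+3q-o(\varepsilon).
$$
Then (14) gives $r-1\le\varepsilon-3q+o(\varepsilon)$. By convexity of $I$,
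$$
\Xi=I(1/r)-I(\sigma^2)-K\le\frac{(r-1)(\sigma^2r-1)}{2r}-K\le6q^2(\varepsilon-3q)_++o(\varepsilon^3).
$$
The maximum is $(8/81+o(1))\varepsilon^3$, attained at $q=2\varepsilon/9$.

*Minima.* Write $\sigma=e^\xi$. Since $\bar T=\langle hf\rangle-\sigma^2t$,
$$
\frac m2-t=\frac{\langle hf\rangle}\sigma\sinh\xi+\frac{\bar T}{2\sigma^2}.
$$
Also $\sinh^2\xi-I(\sigma^2)=-(2/3+o(1))\xi^3$ and $\bar T^2=o(K)$. Fix a small $\gamma>0$. Use (13), and use (15) with $\xi$ multiplied by $(1+o(1))/(1-\gamma)$. This gives
$$
\Xi\le(6+O(\gamma)+o(1))q^2\xi^2-(2/3+o(1))\xi^3-\gamma K/2 .
$$
If $\xi<0$, then $r\le1$ and (14) imply $|\xi|\le CK$, so $\Xi\le0$. If $\xi\ge0$, the maximum is $(1+O(\gamma)+o(1))(6q^2)^3/3$. Finally, (13) gives $q\le(1/3+o(1))\varepsilon$. Letting $\gamma\to0$ after $\varepsilon\to0$ gives $(8/81+o(1))\varepsilon^6$.

Markov's inequality completes the proof. ∎

## VI. The phase diagram

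*Proof of Theorem 1.* Part 1 follows from convexity and Proposition 7. For $|a|<2$, apply Proposition 5 with any sufficiently small fixed $q$. Positive spectral density at zero gives an index proportional to $N$. For $a\ge2$, apply Proposition 3. ∎

*Proof of Theorem 2.* Proposition 7 gives the upper bounds. For critical points, apply Proposition 5 with $q=2\varepsilon/9$. Then $S_0=(1/3+o(1))\varepsilon\ge q$, and $\Phi=(8/81+o(1))\varepsilon^3$. For minima, apply Proposition 6 with $\zeta$ small. ∎

The discrepancy with [1] has a simple source. In the proposed flat phase, the spin is $x=f(h)$ with $h\sim N(0,q)$, $q=\langle f^2\rangle>0$ and $t=\langle f'\rangle$. The function $f$ is odd and nonlinear, so the Gaussian Poincaré inequality gives $\langle f^2\rangle<q\langle f'^2\rangle$. Hence
$$
\langle(3x^2-a-t)^{-2}\rangle=\langle f'^2\rangle>1 .
$$
This real root of the resolvent equation violates the condition in (H1), so it is not the resolvent of the Hessian.

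## VII. Discussion

For typical SK couplings, no interval of gains separates the loss of convexity from the onset of complexity. The complexity starts very slowly, especially for minima, which makes it hard to detect at the system sizes used in [1].

We have not proved that minima are exponentially numerous throughout $-2+\varepsilon_0\le a<2$. In that range our result concerns saddles. Proposition 4 reduces the question for minima to a one-site and a two-site inequality. Our theorems do not address the rigidity of global minima or the performance of annealing.

## Supplemental Material: proof of Proposition 4

### S-I. A smoothed count without determinants

Let $P$ be $\mu^{\otimes N}$ conditioned on two events:

- The empirical moments of orders $2,4,6$ are within $N^{-\log N}$ of those of $\mu$.
- The empirical distribution function is uniformly within $N^{-1/4}$ of that of $\mu$.

We use Richter's local limit theorem [19] in the following form. Suppose that i.i.d. bounded vectors have nonsingular covariance and that some convolution power has a bounded density. Then the density of their centered sum divided by $\sqrt N$ is $1+o(1)$ times the Gaussian density, uniformly in a ball of radius $O(N^{1/10})$.

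The theorem applies to the ten statistics consisting of the three moments of each replica and the four products in $X$. These are linearly independent polynomials, so van der Corput's estimate gives polynomial decay of their characteristic function.

The first event thus has probability $e^{-O(\log^2N)}$. The second fails with probability at most $2e^{-2\sqrt N}$. On the support of $P$, its density satisfies
$$
P(y)/p_y=e^{-N(\Phi-L)+o(N)},\qquad L=L(v'). \tag{S1}
$$

For $0<\tau<1$ and an independent GOE matrix $J'$, define
$$
\ell_y^\tau(J)=\frac{\text{density at }-v(y)\text{ of }(\sqrt\tau J+\sqrt{1-\tau}J')y\text{ given }J}{p_y},\qquad Z_\tau=\int\ell_y^\tau\,P(dy).
$$
Then $\mathbb EZ_\tau=1$. These variables are Ornstein–Uhlenbeck smoothings of one another. Their Hermite expansions therefore have the form $Z_\tau=\sum_k\tau^{k/2}Z^{(k)}$, and
$$
R_N(\tau):=\mathbb EZ_\tau^2=\sum_k\tau^k\|Z^{(k)}\|_2^2 .
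$$
Put $\delta=N^{-30}$ and $\tau_N=1-\delta^2$.

**Lemma S.** There are $\tau_0<1$ and a smooth function $R$ on $[\tau_0,1]$ such that $R_N(\tau_N)\to R(1)$, and $\liminf R_N(\tau)\ge R(\tau)$ for each $\tau\in[\tau_0,1)$. Pairs with $|X|>N^{-2/5}$ contribute $o(1)$ to $R_N(\tau_N)$.

### S-II. Proof of Lemma S

The quantity $p_yp_{\tilde y}\,\mathbb E\ell_y^\tau\ell_{\tilde y}^\tau$ is the density of $(Jy,\tilde J\tilde y)$ at $(-v,-\tilde v)$, where $J,\tilde J$ are GOE matrices with correlation $\tau$.

Its covariance is bounded below by a power of $1/N$, whereas the moment windows are thinner than every such power. We may therefore treat the three moments as exact, at the cost of a factor $1+o(1)$. In particular $y_+\perp y_-$.

Put $A=(1+\tau)/2$, $B=(1-\tau)/2$ and $q_\pm=\langle y_\pm^2\rangle$. Then
$$
(Jy\pm\tilde J\tilde y)/\sqrt2=J_Ay_\pm+J_By_\mp ,
$$
where $J_A,J_B$ are independent GOE matrices scaled by $\sqrt A,\sqrt B$. The components orthogonal to both replicas are independent, with variances $Aq_\pm+Bq_\mp$. The four remaining components form two independent blocks. The radial and crossed blocks have covariances
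$$
\begin{pmatrix}2Aq_++Bq_-&B\sqrt{q_+q_-}\\B\sqrt{q_+q_-}&2Aq_-+Bq_+\end{pmatrix},\qquad
\begin{pmatrix}Aq_++2Bq_-&A\sqrt{q_+q_-}\\A\sqrt{q_+q_-}&Aq_-+2Bq_+\end{pmatrix}.
$$
With $\chi=\langle y\tilde v\rangle-\langle v\tilde y\rangle$, the crossed block contributes
$$
\frac1{2\pi\sqrt d}\exp\Big(-\frac{N\chi^2}{8d}\Big[4A+2B\Big(\frac{q_+}{q_-}+\frac{q_-}{q_+}\Big)\Big]\Big),\qquad d=2AB(q_+^2+q_-^2)+4B^2q_+q_- . \tag{S2}
$$

*Nearly orthogonal pairs.* Let $Y=\sqrt NX$ and suppose $|Y|\le N^{1/10}$. Apart from (S2), the exponent of $\mathbb E\ell_y^\tau\ell^\tau_{\tilde y}$ is $N$ times a function smooth in $(\tau,X)$ up to $\tau=1$. This function is even in $X$ and vanishes at $X=0$. Hence, uniformly in $\tau$,
$$
\mathbb E\ell_y^\tau\ell_{\tilde y}^\tau=\frac{1+o(1)}{\sqrt{1-\tau^2}}\exp\Big(Q_\tau(Y)-(1+o(1))\frac{(Y_2-Y_3)^2}{4(1-\tau)}\Big),
$$
where $Q_\tau$ is a quadratic form smooth in $\tau$.

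The cross statistics are uncorrelated with the one-replica moments. By the local limit theorem, $Y$ has density $1+o(1)$ times that of a centered Gaussian in this region, under the moment conditioning. Let $\mathcal C$ be its covariance. The restriction on distribution functions changes the integral by at most $e^{-2\sqrt N+O(N^{1/5})}$.

Apply the hypothesis to laws whose density relative to $\mu\otimes\mu$ is one plus a small combination of the four cross statistics. These laws are admissible, and their relative entropy is $\frac12X^T\mathcal C^{-1}X+O(|X|^3)$. It follows that $Q_1(Y)-\frac12Y^T\mathcal C^{-1}Y$ is negative definite on the hyperplane $Y_2=Y_3$. So for $\tau$ near one,
$$
R(\tau)=(1-\tau^2)^{-1/2}\,\mathbb E_{Y\sim N(0,\mathcal C)}\exp\Big(Q_\tau(Y)-\frac{(Y_2-Y_3)^2}{4(1-\tau)}\Big)
$$
is finite. Since the singular term has rank one, the Gaussian determinant formula shows that $R$ extends smoothly to $\tau=1$.

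Rescale $Y_2-Y_3$ by $\sqrt{1-\tau}$ and apply dominated convergence. This region contributes $R(\tau)+o(1)$ at fixed $\tau$, and $R(1)+o(1)$ at $\tau_N$. It remains to discard the other pairs at $\tau=\tau_N$.

*Separated pairs.* Suppose $|X|>N^{-2/5}$ and $|y\pm\tilde y|\ge\delta^{0.9}$ for both signs. By (S2), pairs with $|\chi|>N\delta$ contribute $e^{-\Omega(N^3)}$.

For the others, $B/q_\pm=O(N^{-5})$ and $\chi^2/(q_+q_-)=O(N^{-3})$. Also $\langle v_\pm^2\rangle\le Cq_\pm$, because $v$ is odd and Lipschitz on the support. Hence
$$
\mathbb E\ell_y^\tau\ell^\tau_{\tilde y}\le N^C\exp N\big[\Gamma(y_+,v_+)+\Gamma(y_-,v_-)-2\Gamma(y,v)\big].
$$
Partition the ten empirical statistics into $e^{O(\log^2N)}$ cells of side $N^{-\log N}$, and apply Csiszár's bound to each. The resulting one-site law becomes admissible after mixing in, with weight $O(N^{-\log N})$, a law of bounded density. This changes the exponent negligibly. By the hypothesis, the total contribution is at most $e^{-c_0N^{1/5}+O(\log^2N)}$.

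*Close pairs.* By symmetry, consider $\tilde y=y+u$ with $|u|\le\delta^{0.9}$. Let $\varphi(u)$ be the density of $\tilde J\tilde y+v(\tilde y)$ at zero, given $Jy=-v(y)$. By (S1) and $\Phi>0$, it suffices to prove, uniformly in $y$, that
$$
\int_{|u|\le\delta^{0.9}}\varphi(u)\,du\le e^{-NL+o(N)}. \tag{S3}
$$
Write $u=u_0+u_1$ with $u_0\parallel y$ and $u_1\perp y$. Let $\Pi$ project onto $y^\perp$, and let $D_y=\Pi\operatorname{diag}(v'(y))\Pi$. The projection of $\tilde J\tilde y+v(\tilde y)$ has the law of
$$
(D_y+\mathsf W)u_1+b(u_0)+\kappa_0g+\mathrm{err}.
$$
Here $\mathsf W$ is GOE on $y^\perp$, $g$ is an independent standard Gaussian vector, and $b(u_0)$ is deterministic. The variance $\kappa_0^2=(1-\tau^2)|y+u_0|^2/N$ is of order $\delta^2$. The error is deterministic, with norm $O(\delta^{1.8})$. The remaining component has conditional density at most $C/\delta$.

Split the range of $u_1$ into the ball of radius $\delta$ and $O(\log N)$ dyadic shells. Fix a small $\eta>0$. On a piece of outer radius $\varrho$, replace $\kappa_0^2$ by
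$$
\kappa_1^2=\kappa_0^2+\eta^2(\delta^2+\varrho^2/N).
$$
The covariance grows by a factor between $1+c\eta^2$ and $1+C\eta^2$. Making this replacement and dropping the error therefore costs a factor at most $e^{C\eta^2N+o(1)}$.

Insert the factor $\exp\big(\eta^4(\varrho^2-|u_1|^2)/(2\kappa_1^2)\big)\ge1$ and integrate over all $u_1$. By (H3), the result is at most
$$
e^{\eta^2N/2}\,\mathbb E|\det(D_y+\mathsf W+i\eta^2)|^{-1}\le e^{\eta^2N/2-NL+o(N)}.
$$
Integrating over $u_0$, summing the pieces and letting $\eta\to0$ proves (S3). ∎

### S-III. The lower tail

Fix $\tau\in[\tau_0,1)$. Gradients and distances refer to the standard Gaussian coordinates of $J$. The Hermite expansion, convexity of $R_N$ and Lemma S give
$$
\mathbb E|\nabla Z_\tau|^2=\tau R_N'(\tau)\le C+o(1),
$$
$$
\mathbb E(Z_{\tau_N}-Z_\tau)^2\le R_N(\tau_N)-R_N(\tau)\le C(1-\tau)+o(1), \tag{S4}
$$
with $C$ independent of $\tau$.

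Let $\mathcal M_\tau=N^{-1}\int yy^T\ell_y^\tau\,P(dy)$. The quantity $\mathbb E\|\mathcal M_\tau\|_F^2$ increases with $\tau$. At $\tau_N$ it is the second moment integral weighted by $\langle y\tilde y\rangle^2$, so it tends to zero by Lemma S.

The Paley–Zygmund and Markov inequalities now give a set $\mathcal A$ of probability at least $c_1>0$ on which
$$
Z_\tau\ge\tfrac12,\qquad|\nabla Z_\tau|\le C_1,\qquad\|\mathcal M_\tau\|=o(1).
$$
The constants $c_1,C_1$ do not depend on $\tau$.

Let $J\in\mathcal A$, and let $\Delta$ be a displacement of Gaussian length at most $t$, so that $\|\Delta\|_F^2\le2t^2/N$. The function $\log\ell_y^\tau$ is quadratic in $J$. Jensen's inequality gives
$$
\log\frac{Z_\tau(J+\Delta)}{Z_\tau(J)}\ge-\frac{t|\nabla Z_\tau(J)|}{Z_\tau(J)}-\frac{CN\operatorname{tr}(\Delta^2\mathcal M_\tau)}{(1-\tau)Z_\tau(J)}\ge-2C_1t-o(1).
$$
By Gaussian concentration of the distance to $\mathcal A$,
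$$
\limsup_N\mathbb P\big(Z_\tau<\tfrac13e^{-2C_1t}\big)\le c_1^{-1}e^{-t^2/4}.
$$
Combine this with (S4), let $\tau\to1$, and then let $t\to\infty$. We conclude that **the variables $1/Z_{\tau_N}$ are tight**.

### S-IV. From the smoothed count to exact critical points

Consider the joint law $P(dy)\,\ell_y^{\tau_N}(J)\,\mathbb P(dJ)$. Under it,
$$
J=\sqrt{\tau_N}\,J_0+\delta J',
$$
where $J_0$ is GOE conditioned on $J_0y=-v(y)$.

The matrix $H_0=J_0+\operatorname{diag}v'(y)$ satisfies $H_0y=k:=2qy^3$. Its entry in direction $y$ is $2q\langle y^4\rangle+o(1)>0$, and the rest of that row has bounded norm. Its Schur complement on $y^\perp$ is
$$
\Pi\Big(\operatorname{diag}v'(y)-\frac{kk^T}{y\cdot k}\Big)\Pi+\mathsf W .
$$
By (H3), the following hold w.h.p. under the joint law:
$$
|Jy+v(y)|\le N^{-29},\qquad\|J\|\le3,\qquad\|H^{-1}\|\le N^2,\qquad|\det H|\ge e^{NL-o(N)} .
$$
The spectral law of $H$ also tends to $\rho_{v'}$. The rank-one term has norm $2q\langle y^6\rangle/\langle y^4\rangle+o(1)$. So under the additional hypothesis, (H4) shows that $H$ is bounded below by a positive constant.

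Call $y$ *good* if these properties hold. The contribution of the other points to $Z_{\tau_N}$ has expectation $o(1)$. By tightness of $1/Z_{\tau_N}$, good points contribute at least $1/N$ w.h.p.

By the contraction mapping principle, each good $y$ is within $N^{-26}$ of an exact solution $y_*$ of $Jy_*+v(y_*)=0$. This solution inherits the spectral properties above.

On the ball of radius $N^{-20}$ about $y_*$, the map $y\mapsto\sqrt{\tau_N}Jy+v(y)$ is injective, with Jacobian at least $e^{NL-o(N)}$. In the Gaussian kernel defining $\ell_y^{\tau_N}$, replace the covariance by $1+1/N$ times its value at $y_*$. This costs only a constant factor.

Changing variables and using (S1), we see that this ball contributes at most $e^{-N\Phi+o(N)}$ to $Z_{\tau_N}$. There must therefore be at least $e^{N\Phi-o(N)}$ distinct solutions $y_*$. ∎
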